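\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\xhdr}[1]{\vspace{2mm}\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Contextual Semi-Bandits with Knapsacks:\\ Rounding Determines the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial semi-bandits in which the algorithm sees a context in each round, competes with $N$ policies, and may face resource constraints and known fees. With $n$ atoms and actions of size $k$, the known regret rate is $\sqrt{nkT\ln N}$, whatever the action set. We determine the rate for \emph{every} action set. Up to factors logarithmic in $n$ and $T$, it is $\sqrt{HT\ln N}$, where $H$ measures how reliably a randomized rounding can intersect a random part of a random action. The upper bound extends to knapsacks at the usual factor $1+\OPT/B$. A new rounding scheme gives $H=O(n+k^2)$ for all matroid intersections and for matchings in general graphs, where negatively correlated rounding can be impossible. For routing in a layered network, the rate is given by a sum of vertex connectivities. For these families, the lower bounds need no fees.
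\end{abstract}

\section{Introduction}

In \emph{combinatorial semi-bandits}, an algorithm repeatedly selects a feasible set of \emph{atoms}, such as a matching or a path, and observes a reward for each selected atom. In \emph{bandits with knapsacks}, its actions also consume limited resources \cite{BKS}. Sankararaman and Slivkins \cite{SS18} combined the two models. Their algorithm computes a fractional solution and converts it into an action with a \emph{randomized rounding scheme} (RRS) that preserves marginals. Their analysis asks the RRS to be negatively correlated, which can be arranged for matroids.

This paper asks what the choice of RRS is worth to a learning algorithm, and which property of it matters. We answer both questions once \emph{contexts} are added to the model, so that the algorithm competes with a class of $N$ policies mapping contexts to actions. The best available rounding determines the optimal regret. The relevant property is much weaker than negative correlation, and it holds well beyond matroids.

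\xhdr{Our contributions.}
Let $\F$ be an action set with $n$ atoms and at most $k$ atoms per action. Draw a random action $A$ together with a random subset $U\subseteq A$. Independently, round the marginals of $A$ to an action $S$. The \emph{hitting number} $H=H(\F)$ is the smallest number such that, for every distribution of $(A,U)$, some rounding achieves
\[ \Pr[S\cap U\neq\emptyset]\;\ge\; (\E|U|)^2/H. \]
It lies between $k^2$ and $nk$. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that for every action set, the minimax regret over $T$ rounds without resources satisfies
\begin{equation}\label{eq:main}
\Omega\Big(\sqrt{HT\ln N/\ln(2n)}\Big)\;\le\;\mathtt{Regret}\;\le\;O\Big(\ln T\cdot\sqrt{HT\ln N}\Big).
\end{equation}
With $d$ resources of budget $B$ and a known bound $Z\ge\OPT/B$, the upper bound is multiplied by $1+Z$, and $N$ is replaced by $N+d$.

Two qualifications apply to the lower bound. It requires $T\ge\mathrm{poly}(n)\ln N$ and $N\ge\mathrm{poly}(T)$. It also uses \emph{known fees}: a fixed charge for acting and a charge (or credit) for each atom, announced in advance. The upper bound holds with or without fees, and does not depend on their size.

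We then evaluate the rate for the main families of combinatorial optimization. The lower bounds for these families hold in the standard model without fees, under a mild nondegeneracy condition.
\begin{itemize}
\item For every matroid, every matroid intersection, and the matchings of every graph, the minimax regret is $\Theta(\sqrt{(n+k^2)T\ln N})$, with absolute constants. The upper bound comes from an RRS for arbitrary $0/1$ polytopes, whose quality depends on how many independent constraints can be tight at one point.
\item For paths in any layered network, the minimax regret is $\sqrt{\kappa T\ln N}$ up to a factor $O(\sqrt{\ln(2k)})$. Here $\kappa$ is the sum, over all pairs of layers, of the number of disjoint paths joining them.
\end{itemize}

\xhdr{Challenges and techniques.}
All roundings of a fractional solution earn the same expected reward, but they differ in what they reveal. Rewards within a round may be perfectly correlated, so many atoms of one policy's action may say no more than a single atom. A good rounding should therefore touch the actions of many policies. We use two duality arguments to show that nothing else matters. One turns a rounding that hits often into a reward estimator. The other turns the absence of such a rounding into fees under which every informative action is expensive.

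Negative correlation implies $H\le n+k^2$, but it already fails for bipartite matchings. If $M,M'$ are the two perfect matchings of an even cycle, the point $(1-\epsilon)\one_M+\epsilon\one_{M'}$ has only one rounding, and two edges of $M'$ appear together with probability $\epsilon$ rather than $\epsilon^2$. We instead thin the support of the fractional solution by a random walk, for as long as the polytope leaves enough freedom, and round the remainder arbitrarily.

\xhdr{Solving the problem using prior work.}
Kale, Reyzin and Schapire \cite{KRS} obtain regret $O(\sqrt{nkT\ln N})$ for unordered and ordered slates. Krishnamurthy, Agarwal and Dud\'ik \cite{KAD} reach this rate for slates, up to logarithms, with an optimization oracle. Qin and Zhang \cite{QZ} reach it for arbitrary action sets with a regression oracle, assuming that the mean rewards belong to a known class of size $N$. The rate is optimal for some action sets, for example $n/k$ disjoint actions. For matroid intersections and matchings, we improve on it by a factor of order $\min(\sqrt k,\sqrt{n/k})$. We claim no improvement without contexts, where the bounds of \cite{ABL,SS18,SS21} apply.

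\xhdr{Related work.}
Contextual bandits with knapsacks were introduced in \cite{BLS}. We treat resources by the Lagrangian method of \cite{AD,ISSS}. The learner is a variant of EXP4 \cite{ACFS} which accounts for known payoffs before acting, as in \cite{RS}. Choosing the action distribution and the estimator jointly by a minimax argument is the idea of exploration by optimisation \cite{LS}. That approach, and the related coefficients in \cite{FRSS}, express regret through an optimization over reward distributions or estimators. The hitting number refers only to intersections of sets.

Wen \cite{Wen} used negatively correlated rounding to reduce estimator variance in semi-bandits with graph feedback. This is the closest precedent for our use of rounding. Erez and Koren \cite{EK} improve contextual semi-bandit bounds in a different direction, assuming sparse rewards. Our random walk is the sub-isotropic rounding of Bansal and Garg \cite{BG} and Bansal \cite{Bansal}, applied to multipliers of the fractional solution and stopped early. The collision estimate that we derive from it is new. Our lower bounds plant one good policy among random ones, as in \cite{Ito,CIM}. The general instance has rare rewards and costly exploration, as in apple tasting \cite{HLL} and in the lower bound of \cite{BLS}.

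\xhdr{Discussion.}
We do not know whether \eqref{eq:main} holds for every action set when fees are forbidden. We do not claim that the factor $1+Z$ is optimal for large $Z$. Finally, our algorithm enumerates the policies, and it is open whether the same rates can be attained with an optimization oracle.

\section{Our model and preliminaries}\label{sec:model}

There are $n$ atoms and a known family $\F$ of sets of atoms, called \emph{actions}. The largest action has $k\ge1$ atoms. The algorithm may also skip a round. We denote this option by $\bot$, regard it as containing no atoms, and write $\Fb=\F\cup\{\bot\}$. There are $T\ge3$ rounds and $d\ge0$ resources, each with budget $B$.

In round $t$, a context $\chi_t$ is drawn together with a reward $\mu_t(a)\in[0,1]$ and consumptions $C_t(a,j)\in[0,1]$ for all atoms $a$ and resources $j$. The draws are i.i.d.\ across rounds from an unknown distribution, with arbitrary dependence within a round. For any function $g$ on atoms we write $g(S)=\sum_{a\in S}g(a)$.

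The algorithm sees $\chi_t$, selects $S_t\in\Fb$, and observes the rewards and consumptions of the atoms in $S_t$. It consumes $C_t(S_t,j)$ of resource $j$ and earns $\mu_t(S_t)-f_t(S_t)$. The \emph{fee} $f_t$ is a known function of the context. It is affine in the indicator vector of $S\in\F$, with real coefficients that are bounded for each instance, and $f_t(\bot)=0$. The standard model has $f_t=0$. The algorithm must not exceed any budget.

A \emph{policy} maps contexts to $\Fb$. We are given a class $\Pi$ of at most $N$ policies, where $N\ge2$. The benchmark is the usual linear relaxation:
\[
\OPT=\max_{p}\; T\sum_{\pi\in\Pi}p(\pi)\,\E\big[(\mu_t-f_t)(\pi(\chi_t))\big],
\]
over $p\ge0$ with $\sum_\pi p(\pi)\le1$ and $\sum_\pi p(\pi)\E[C_t(\pi(\chi_t),j)]\le B/T$ for all $j$. \emph{Regret} is $\OPT$ minus the expected total earnings of the algorithm.

\xhdr{Combinatorial constraints.}
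Let $P\subseteq[0,1]^n$ be the convex hull of the indicator vectors of the actions. A \emph{rounding} of $x\in P$ is a random action $S\in\F$ with $\Pr[a\in S]=x_a$ for all $a$. A rounding of a random action $A$ is a rounding of its marginals $x_a=\Pr[a\in A]$. It is always drawn independently of $A$ and of anything drawn along with $A$.

\xhdr{Hitting and collisions.}
We use the hitting number and a second parameter that is easier to bound.

\begin{definition}
The \emph{hitting number} $H$ is the smallest number such that, for every random pair $(A,U)$ with $U\subseteq A\in\F$, some rounding $S$ of $A$ satisfies
\begin{equation}\label{eq:hit}
\Pr[S\cap U\ne\emptyset]\ge(\E|U|)^2/H.
\end{equation}
The \emph{collision number} $V$ is the smallest number such that every random action $A\in\F$, with marginals $x$, has a rounding $S$ satisfying
\begin{equation}\label{eq:coll}
\E\Big[\Big(\sum_{a\in A\cap S}1/x_a\Big)^2\Big]\le V.
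\end{equation}
\end{definition}

\begin{lemma}\label{lem:basic}
We have $k^2\le H\le V\le nk$. Properties \eqref{eq:hit} and \eqref{eq:coll} extend to random $A\in\Fb$, where a rounding is also required to have $\Pr[S=\bot]=\Pr[A=\bot]$.
\end{lemma}
\begin{proof}
Taking $U=A$ to be a fixed action of size $k$ gives $H\ge k^2$. If $S$ satisfies \eqref{eq:coll}, then by Cauchy--Schwarz
\[ \E|U|=\E\sum_{a\in U\cap S}1/x_a\le\sqrt{V\Pr[S\cap U\ne\emptyset]}, \]
so $H\le V$. For any rounding, the left side of \eqref{eq:coll} is at most $k\,\E\sum_{a\in A\cap S}x_a^{-2}\le nk$.

For the extension, let $\sigma=\Pr[A\ne\bot]$, which we may assume is positive. With probability $\sigma$, use the rounding for $A$ conditioned on $A\ne\bot$, and otherwise skip. Compared with the conditioned version, both sides of \eqref{eq:hit} are multiplied by $\sigma^2$, and the left side of \eqref{eq:coll} is unchanged.
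\end{proof}

\section{Main algorithm}\label{sec:alg}

The algorithm has parameters $Z\ge\OPT/B$ and $\Gamma\ge\min(V,\,H\ln^2T)$. Its learning rate is $\eta=\sqrt{\ln(N+1)/(\Gamma T)}$. If $d=0$ or $B\ge kT$, we ignore the resources and take $Z=0$. We add to $\Pi$ the policy that always skips.

A \emph{design} for a random $A\in\Fb$ is a random pair $(S,c)$, independent of $A$. Here $S$ is a rounding of $A$, and $c$ is a table of importance weights $c(A',a)\ge0$, one for each action $A'$ and atom $a\in A'$. We require
\[ c(A',a)=0\ \text{ unless } a\in S,\qquad\text{and}\qquad \E[c(A',a)]\le1. \]
Write $c(A')=\sum_{a\in A'}c(A',a)$. The design is \emph{good} if
\begin{equation}\label{eq:good}
\E\big[\,|A|-c(A)+\eta\,c(A)^2\,\big]\le\eta\Gamma+k/T.
\end{equation}
The left side measures the bias and the variance of the weights. Lemma~\ref{lem:design} shows that good designs exist.

The algorithm keeps a score $G(\pi)$ for each policy, initially $0$. It also runs Hedge \cite{FS} on experts $0,1,\dots,d$. We write $\lambda_t(j)$ for the probability of expert $j$ in round $t$. In each round it does the following.
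\begin{enumerate}
\item {\bf Check the budgets.} If less than $k$ remains of some resource, skip all remaining rounds.
\item {\bf Weigh the policies.} Let $h_t(A)=(|A|-f_t(A))/(1+Z)$. Define the distribution
\[ p_t(\pi)\propto\exp\big(\eta G(\pi)+\eta h_t(\pi(\chi_t))\big), \]
and let $A_t$ denote the random action $\pi(\chi_t)$ with $\pi\sim p_t$.
\item {\bf Round.} Draw $(S_t,c_t)$ from a good design for $A_t$, and play $S_t$.
\item {\bf Update the scores.} Define
\[ \ell_t(a)=\frac{1-\mu_t(a)+Z\sum_{j=1}^d\lambda_t(j)C_t(a,j)}{1+Z}\in[0,1],\qquad
\hat\ell_t(A)=\sum_{a\in A\cap S_t}c_t(A,a)\,\ell_t(a). \]
Add $(h_t-\hat\ell_t)(\pi(\chi_t))$ to $G(\pi)$ for each $\pi$.
\item {\bf Update Hedge} with payoffs $e_t(0)=0$ and $e_t(j)=C_t(S_t,j)-B/T$ for $j\ge1$.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every action set and policy class, the algorithm has regret
\[ O(1+Z)\cdot\sqrt{\Gamma\,T\ln(N+d)}. \]
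In particular, this holds with $\Gamma=H\ln^2T$ and with $\Gamma=V$. Without resources, it also holds for any fixed sequence of contexts, fees and rewards, against the best policy in hindsight.
\end{theorem}

All our lower bounds are stated for the range
\begin{equation}\label{eq:range}
T\ge1296\,n^4\ln N\qquad\text{and}\qquad N\ge T^{12}.
\end{equation}

\begin{theorem}\label{thm:lower}
Fix any action set and assume \eqref{eq:range}. There is a class of at most $N$ policies such that every algorithm has regret $\Omega\big(\sqrt{HT\ln N/\ln(2n)}\big)$ on some i.i.d.\ instance without resources. The fee in these instances is nonnegative and is the same in all rounds.
\end{theorem}

Throughout the paper, $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

\xhdr{Running time of the algorithm.}
For an arbitrary action set, a good design is the solution of a convex program that may be exponentially large. For all families in Section~\ref{sec:apps}, it suffices to apply an explicit RRS to the marginals $x$ of $A_t$ and use the weights $\one[a\in S_t]/x_a$. A round then takes one call to the RRS and $O(n+k(N+d))$ further operations.

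\section{Proof of Theorem~\ref{thm:upper}}

\xhdr{Proof overview.}
We first derive a good design from the hitting property. The dual variables for the bias of the weights define level sets $U\subseteq A$, and it suffices to hit the most significant level. We then analyze exponential weights with good designs, and finally account for the resources.

\subsection{Good designs}

\begin{lemma}\label{lem:design}
Every random $A\in\Fb$ has a good design.
\end{lemma}
\begin{proof}
If $\Gamma\ge V$, take a rounding that satisfies \eqref{eq:coll}, with weights $c(A',a)=\one[a\in S]/x_a$ (and weight $0$ if $x_a=0$). The left side of \eqref{eq:good} is then at most $\eta V$.

Suppose $\Gamma\ge H\ln^2T$. Consider the following game. The minimizer picks the distribution of $(S,c)$ as in the definition of a design, except that the condition $\E[c(A',a)]\le1$ is replaced by $c(A',a)\le1/\eta$. The maximizer picks numbers $y(A',a)\in[0,1]$. The payoff is
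\[ \Phi=\E\Big[\sum_{a\in A}y(A,a)\big(1-c(A,a)\big)+\eta\,c(A)^2\Big]. \]
It depends on the minimizer's choice through finitely many expectations, which range over a compact convex set, and it is affine in each player's choice. So the minimax theorem applies.

Fix $y$. For $s\in(0,1]$, let $U_s(A')=\{a\in A':y(A',a)\ge s\}$ and $g(s)=\E|U_s(A)|$. Choose $s\in[1/T,1]$ to maximize $s\,g(s)$, and call the maximum $u$. Then
\[ \E\sum_{a\in A}y(A,a)=\int_0^1g(s')\,ds'\le k/T+u\ln T. \]
Let $S$ be a rounding that satisfies \eqref{eq:hit} for $U=U_s(A)$. For each $A'$ such that $S$ meets $U_s(A')$, put weight $s/(2\eta)$ on one atom of the intersection. Set all other weights to $0$. When $S$ meets $U$, the terms of the payoff that involve $c$ sum to at most $-s^2/(2\eta)+s^2/(4\eta)$. Hence
\[ \Phi\le \frac kT+u\ln T-\frac{s^2}{4\eta}\cdot\frac{g(s)^2}{H}
=\frac kT+u\ln T-\frac{u^2}{4\eta H}\le\frac kT+\eta H\ln^2T. \]

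By the minimax theorem, one distribution of $(S,c)$ achieves this bound against all $y$. Writing $\bar c(A',a)=\E[c(A',a)]$, this means
\[ \E\sum_{a\in A}\big(1-\bar c(A,a)\big)_++\eta\,\E[c(A)^2]\le k/T+\eta\Gamma. \]
Divide each weight $c(A',a)$ by $\max(1,\bar c(A',a))$. The result is a design. For this design, $\E[|A|-c(A)]$ equals the first term above, and the second term has not increased.
\end{proof}

\subsection{Exponential weights}

Let $\tau\le T$ be the last round in which the budget check is passed, with $\tau=0$ if there is none. The event $\{t\le\tau\}$ is determined before round $t$.

\begin{lemma}\label{lem:primal}
For each policy $\pi$,
\[ \E\sum_{t\le\tau}\Big[(h_t-\ell_t)(\pi(\chi_t))-(h_t-\ell_t)(S_t)\Big]\le R_1:=2\sqrt{\Gamma T\ln(N+1)}+k. \]
\end{lemma}
\begin{proof}
Let $W_t=\sum_\pi e^{\eta G(\pi)}$ at the start of round $t$, and let $W_t'$ be the normalizer of $p_t$. Write $\langle\cdot\rangle$ for the average over $A_t$. By Jensen's inequality, $W_t/W_t'=\langle e^{-\eta h_t}\rangle\ge e^{-\eta\langle h_t\rangle}$. Since $\hat\ell_t\ge0$,
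\[ W_{t+1}/W_t'=\langle e^{-\eta\hat\ell_t}\rangle\le\exp\big(-\eta\langle\hat\ell_t\rangle+\eta^2\langle\hat\ell_t^2\rangle\big). \]
Multiplying over the rounds and using $W_1\le N+1$ gives
\[ \sum_{t\le\tau}(h_t-\hat\ell_t)(\pi(\chi_t))\le\frac{\ln(N+1)}{\eta}+\sum_{t\le\tau}\big\langle h_t-\hat\ell_t+\eta\hat\ell_t^2\big\rangle. \]

Condition on the past and on the context, rewards and consumptions of round $t$, so that only $(S_t,c_t)$ is random. The weights have mean at most $1$ and $\ell_t(a)\in[0,1]$. So for every $A\in\Fb$,
\[ 0\le\ell_t(A)-\E\hat\ell_t(A)\le|A|-\E c_t(A),\qquad \hat\ell_t(A)\le c_t(A). \]
By \eqref{eq:good}, the $t$-th term on the right has conditional mean at most $\langle h_t-\ell_t\rangle+\eta\Gamma+k/T$. The $t$-th term on the left has conditional mean at least $(h_t-\ell_t)(\pi(\chi_t))$. The function $h_t-\ell_t$ is a linear combination of the indicators $\one[a\in A]$ and $\one[A\ne\bot]$, whose means a rounding preserves. Hence $\langle h_t-\ell_t\rangle$ is the conditional mean of $(h_t-\ell_t)(S_t)$. The lemma follows from the choice of $\eta$.
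\end{proof}

This proof does not use the i.i.d.\ assumption. With $Z=0$ we have $h_t-\ell_t=\mu_t-f_t$, so it proves the theorem in the case without resources.

\subsection{Putting it all together}

Assume $d\ge1$ and $B<kT$. A round consumes at most $k$ of each resource, so the budgets are respected. The payoffs $e_t(j)$ lie in an interval of length $k$, and Hedge tuned to horizon $T$ has regret at most $k\sqrt{T\ln(d+1)}$ on every prefix of the rounds.

Some expert has total payoff at least $B(1-\tau/T)-k$ up to round $\tau$. This is expert $0$ if $\tau=T$, and otherwise the resource that failed the check. Therefore
\begin{equation}\label{eq:dual}
\sum_{t\le\tau}\sum_{j\ge1}\lambda_t(j)e_t(j)\ge B(1-\tau/T)-R_2,\qquad R_2:=k+k\sqrt{T\ln(d+1)}.
\end{equation}

Define the Lagrangian
\[ L_t(A)=(\mu_t-f_t)(A)-Z\sum_{j\ge1}\lambda_t(j)\big(C_t(A,j)-B/T\big). \]
It differs from $(1+Z)(h_t-\ell_t)(A)$ by a term that does not depend on $A$. Let $p^*$ be an optimal solution of the benchmark, with its unused mass placed on the skipping policy. Since $\lambda_t$ is determined by the past and $p^*$ is feasible, the conditional mean of $\sum_\pi p^*(\pi)L_t(\pi(\chi_t))$ given the past is at least $\OPT/T$. Lemma~\ref{lem:primal} then gives
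\[ \E\sum_{t\le\tau}L_t(S_t)\ge\OPT\cdot\E[\tau/T]-(1+Z)R_1. \]
The total earnings equal $\sum_{t\le\tau}L_t(S_t)$ plus $Z$ times the left side of \eqref{eq:dual}. As $ZB\ge\OPT$, their expectation is at least $\OPT-(1+Z)R_1-ZR_2$. The theorem follows because $\Gamma\ge k^2$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\xhdr{Proof overview.}
We hide one good policy among $N$ random ones. Finding it takes about $\ln N$ units of information. We first show that regret is large whenever, in a single round, every action pays for the information it provides. We then build such a round from a pair $(A,U)$ that is hard to hit. The fee is a dual solution of the linear program for the best rounding.

\subsection{Planting a policy}

A \emph{template} consists of a fee $f$, a random \emph{type} $\theta$ from a finite set, and a finitely supported reference distribution $\nu_*$ over reward vectors. For each type, it also specifies an option $A_\theta\in\Fb$ and a reward distribution $\nu_\theta$. Let $u_\theta(S)=\E_{\mu\sim\nu_\theta}[\mu(S)]-f(S)$. Let $D_\theta(S)$ be the KL-divergence $\mathrm{KL}(\nu_\theta\,\|\,\nu_*)$ after both distributions are restricted to the coordinates in $S$.

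\begin{lemma}\label{lem:plant}
Assume \eqref{eq:range} and let $R\ge1$. Suppose a template has $D_\theta(S)\le T$ for all $\theta$ and $S$, and
\begin{equation}\label{eq:template}
\E_\theta\big[u_\theta(A_\theta)-u_\theta(S)\big]\ge\frac RT+\frac{2R}{\ln N}\,\E_\theta[D_\theta(S)]\qquad\text{for all }S\in\Fb.
\end{equation}
Then there is a class of at most $N$ policies for which every algorithm has regret at least $R/2$ on some i.i.d.\ instance with fee $f$ and no resources.
\end{lemma}
\begin{proof}
The context in round $t$ is a list $(\theta_{t,1},\dots,\theta_{t,N})$ of independent types. Policy $j$ plays a maximizer of $u_{\theta_{t,j}}$ over $\Fb$. In instance $j$, the rewards are drawn from $\nu_{\theta_{t,j}}$. In the reference instance $0$, they are drawn from $\nu_*$.

Fix an algorithm. Let $Q_{t,j}$ be the likelihood ratio of instance $j$ to instance $0$ after $t$ rounds. Let $\tau_j$ be the first round with $Q_{t,j}\ge\sqrt N$, or $T$ if there is none. In instance $j$, policy $j$ is optimal in every context, so we may drop the rounds after $\tau_j$ from the regret. This and the chain rule for KL-divergence give
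\[ \mathtt{Regret}_j\ge\E_j\sum_{t\le\tau_j}\big[u_{\theta_{t,j}}(A_{\theta_{t,j}})-u_{\theta_{t,j}}(S_t)\big],\qquad
I_j:=\E_j\ln Q_{\tau_j,j}=\E_j\sum_{t\le\tau_j}D_{\theta_{t,j}}(S_t). \]

Put $\gamma=2R/\ln N$ and $\omega_{t,j}=Q_{t-1,j}\one[t\le\tau_j]/N$. Given the past, the context and the action of round $t$ have the same distribution in all instances. Changing measure,
\begin{equation}\label{eq:change}
\frac1N\sum_j(\mathtt{Regret}_j-\gamma I_j)\ge\sum_t\E_0\sum_j\omega_{t,j}\Big[u_{\theta_{t,j}}(A_{\theta_{t,j}})+f(S_t)-\psi(\theta_{t,j},S_t)\Big],
\end{equation}
where $\psi(\theta,S)=\E_{\nu_\theta}[\mu(S)]+\gamma D_\theta(S)\in[0,2RT]$.

The weights $\omega_t$ are determined by the past, and the types $\theta_{t,j}$ are fresh. So the first term in the bracket may be replaced by its mean. The last term needs care because $S_t$ depends on the context. Hoeffding's lemma and the standard bound on a maximum of $|\Fb|\le e^{2n}$ sub-Gaussian variables give, conditionally on the past,
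\[ \E\max_{S\in\Fb}\sum_j\omega_{t,j}\big(\psi(\theta_{t,j},S)-\E_\theta\psi(\theta,S)\big)\le2RT\sqrt n\,\|\omega_t\|_2. \]
We have $\omega_{t,j}\le N^{-1/2}$ and $\E_0\sum_j\omega_{t,j}=\frac1N\sum_j\Pr_j[t\le\tau_j]\le1$, so $\E_0\|\omega_t\|_2\le N^{-1/4}\le T^{-3}$. Over all rounds, replacing $\psi$ by its mean thus costs at most $2R\sqrt n/T\le R/4$. Now \eqref{eq:template} and \eqref{eq:change} give
\[ \frac1N\sum_j\mathtt{Regret}_j\ge\frac1N\sum_j\Big(\frac RT\,\E_j[\tau_j]+\gamma I_j\Big)-\frac R4. \]

Let $\rho_j=\Pr_j[Q_{\tau_j,j}\ge\sqrt N]$. Then $\E_j[\tau_j]\ge(1-\rho_j)T$. Also $I_j=\E_0[Q_{\tau_j,j}\ln Q_{\tau_j,j}]\ge\frac12\rho_j\ln N-1$, because $z\ln z\ge-1$. The average regret is therefore at least $R-\gamma-R/4\ge R/2$.
\end{proof}

\subsection{Fees from duality}

\begin{lemma}\label{lem:fees}
There are $M=16n^2k$ pairs $(A_i,U_i)$ with $\emptyset\ne U_i\subseteq A_i\in\F$, and an affine function $F$, with the following properties. For uniformly random $i$, let
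\[ g=\E|U_i|,\qquad \phi(S)=\Pr[S\cap U_i\ne\emptyset],\qquad \beta=\E F(A_i). \]
Then $F(S)\ge\phi(S)$ for all $S\in\F$, $\;1/(nk)\le\beta\le9$, and $g^2/\beta\ge H/72$.
\end{lemma}
\begin{proof}
For a random pair $(A,U)$, let $g_0=\E|U|$ and $\phi_0(S)=\Pr[S\cap U\ne\emptyset]$. Let $\beta_0$ be the maximum of $\E\phi_0(S)$ over roundings $S$ of $A$. By the definition of $H$, we can choose the pair so that $g_0>0$ and $g_0^2/\beta_0\ge H/2$.

We may assume that $U$ is never empty. To see this, let $\sigma=\Pr[U\ne\emptyset]$, and let $g_1,\beta_1$ be the values for the pair conditioned on $U\ne\emptyset$. Mix the best rounding for the conditioned pair, with probability $\sigma$, and a copy of $A$ conditioned on $U=\emptyset$. This is a rounding of $A$, so $\beta_0\ge\sigma^2\beta_1$, while $g_0=\sigma g_1$. Conditioning therefore does not decrease the ratio. Now $g_0\ge1$, and $\beta_0\ge g_0^2/H\ge1/(nk)$.

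The number $\beta_0$ is the value of a linear program over distributions on $\F$ with prescribed marginals. Its dual provides an affine function $F_0$ with $F_0\ge\phi_0$ on $\F$ and $\E F_0(A)=\beta_0$.

Draw $M$ independent copies $(A_i,U_i)$, and consider three bad events.
\begin{itemize}
\item For fixed $S$, Markov's inequality applied to $e^{M\phi(S)}$ gives $\Pr[\phi(S)>2\phi_0(S)+\beta_0]\le e^{-M\beta_0}\le e^{-16n}$. This happens for some $S\in\F$ with probability less than $1/4$.
\item The variance of $|U|$ is at most $kg_0$, so $\Pr[g<g_0/2]\le4k/M\le1/4$.
\item Since $F_0\ge0$ on $\F$, the average of the $F_0(A_i)$ exceeds $4\beta_0$ with probability at most $1/4$.
\end{itemize}
Fix a sample that avoids all three, and put $F=2F_0+\beta_0$. Then $F\ge\phi$ on $\F$, $\;\beta_0\le\beta\le9\beta_0\le9$, and $g^2/\beta\ge g_0^2/(36\beta_0)\ge H/72$.
\end{proof}

\subsection{Putting it all together}

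Take the objects from Lemma~\ref{lem:fees}, put $\phi(\bot)=0$, and set
\[ \zeta=\frac1{72k},\qquad \Lambda=1+\ln\frac M\zeta=O(\ln(2n)),\qquad
\xi=\sqrt{\frac{\ln N}{4\beta\Lambda T}},\qquad R=\frac{\xi gT}{2}. \]
By \eqref{eq:range}, we have $\xi\le\zeta$, $\Lambda\le T$ and $R\ge1$. The fee is $f=\frac{g}{2\beta}F$ on $\F$.

Under $\nu_*$, the reward vector is $\one_{U_i}$ for a uniform $i$ with probability $\zeta$, and zero otherwise. With probability $1-\xi$ the type is \emph{idle}, meaning that $\nu_\theta=\nu_*$ and $A_\theta=\bot$. Otherwise the type is a uniform index $i$. In that case the reward vector is $\one_{U_i}$ with certainty, and $A_\theta=A_i$.

We verify \eqref{eq:template}. First, $\E_\theta[u_\theta(A_\theta)]=\xi(g-g/2)=R/T$. Second, the reward of a fixed $S$, averaged over types, is at most $(\xi+\zeta)k\phi(S)\le\phi(S)/36\le\frac{g}{4\beta}\phi(S)$. Its fee is at least $\frac{g}{2\beta}\phi(S)$, so
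\[ -\E_\theta[u_\theta(S)]\ge\frac{g}{4\beta}\,\phi(S). \]
Third, the idle type has zero divergence. Type $i$ has divergence at most $\ln(M/\zeta)$ if $S$ meets $U_i$, and divergence $-\ln(1-\zeta\phi(S))\le\phi(S)$ if it does not. Hence $D_\theta(S)\le\Lambda$, and
\[ \frac{2R}{\ln N}\,\E_\theta[D_\theta(S)]\le\frac{\xi gT}{\ln N}\cdot\xi\Lambda\phi(S)=\frac{g}{4\beta}\,\phi(S). \]
So Lemma~\ref{lem:plant} applies, with
$R=\frac14\sqrt{g^2T\ln N/(\beta\Lambda)}\ge\frac14\sqrt{HT\ln N/(72\Lambda)}$. \qed

\section{Applications and special cases}\label{sec:apps}

We now evaluate the rate for specific action sets. The upper bounds go through the collision number, so they lose no factor of $\ln T$. The lower bounds use neither fees nor resources.

Call $\F$ \emph{nondegenerate} if every atom lies in an action of size $k$, and some two actions of size $k$ share at most $k/2$ atoms. The following lemma is proved in Appendix~\ref{app:nofees}.

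\begin{lemma}\label{lem:nofees}
Let $\F$ be nondegenerate and assume \eqref{eq:range}. Consider the minimax regret for classes of $N$ policies, without fees or resources.
\begin{itemize}
\item[(a)] It is $\Omega(\sqrt{(n+k^2)T\ln N})$.
\item[(b)] Let $X$ be a set of atoms, and let $\mathcal G$ consist of the actions of size $k$ contained in $X$. Let $J_1,\dots,J_m$ be disjoint \emph{blocks} of $b$ atoms each. Suppose that each block is contained in some member of $\mathcal G$, and that a member of $\mathcal G$ contains every block it meets. Then the minimax regret is $\Omega(b\sqrt{mT\ln N})$.
\end{itemize}
\end{lemma}

\xhdr{Polytopes with few tight constraints.}
For $z\in P$, let $r(z)$ be $|\supp z|$ minus the dimension of the smallest face of $P$ that contains $z$. If $P$ is described by $z\ge0$ and some further constraints, then $r(z)$ is the rank of the further constraints that are tight at $z$, restricted to the coordinates in $\supp z$. The \emph{codimension} of $\F$ is $r=\max_{z\in P}r(z)$. It satisfies $k\le r\le n$.

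\begin{theorem}\label{thm:codim}
Every action set has $V=O(n+kr)$. The rounding that attains this bound depends only on the marginals.
\end{theorem}

The proof is in Appendix~\ref{app:rrs}. The term $kr$ is needed in general: for $m\ge2$ disjoint actions of size $k$, we have $r\le mk$, and Lemma~\ref{lem:nofees}(b) gives regret $\Omega(k\sqrt{mT\ln N})$.

\xhdr{Matroids, matroid intersections and matchings.}
These families have $r\le3k$, by the standard uncrossing arguments recalled in Appendix~\ref{app:constraints}. Theorems~\ref{thm:upper} and~\ref{thm:codim} and Lemma~\ref{lem:nofees}(a) now give the following.

\begin{corollary}\label{cor:families}
Let $\F$ consist of the independent sets of a matroid, the common independent sets of two matroids, or the matchings of a graph, or of the largest members of one of these families. Then the algorithm, with a suitable $\Gamma=O(n+k^2)$, has regret
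\[ O(1+Z)\cdot\sqrt{(n+k^2)\,T\ln(N+d)}. \]
If $\F$ is nondegenerate and \eqref{eq:range} holds, the minimax regret without resources is $\Theta(\sqrt{(n+k^2)T\ln N})$, with or without fees.
\end{corollary}

For a single matroid, one may instead use the negatively correlated RRS of \cite{CVZ}, as in \cite{SS18}. Expanding the square in \eqref{eq:coll} then gives $V\le n+k^2$ directly.

As an example with resources, suppose that $k$ slots on a page are assigned to $d\ge k$ advertisers with budgets. The atoms are the $kd$ slot-advertiser pairs. The regret is $O(1+Z)\sqrt{kdT\ln(N+d)}$, a factor $\sqrt k$ below the guarantee for an arbitrary RRS.

\xhdr{Online routing.}
Consider a directed acyclic network with a source and a sink, as in \cite{GLLO}. The atoms are the edges and the actions are the source-sink paths. Assume that every edge lies on such a path and that all such paths have $k$ edges. Then the edges form layers $E_1,\dots,E_k$.

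For $i\le j$, let $\kappa(i,j)$ be the largest number of paths through layers $E_i,\dots,E_j$ such that no two share an edge or an interior vertex. In particular, $\kappa(i,i)=|E_i|$. Put $\kappa=\sum_{i\le j}\kappa(i,j)$.

For example, $w$ disjoint routes have $\kappa=\Theta(k^2w)$, whereas $k$ consecutive stages of $w$ parallel links have $\kappa=\Theta(kw+k^2)$. The two networks have the same $n$ and $k$.

\begin{theorem}\label{thm:routing}
Every such network has $V\le2\kappa$, so the algorithm achieves regret $O(1+Z)\sqrt{\kappa T\ln(N+d)}$. If no edge lies on all source-sink paths and \eqref{eq:range} holds, the minimax regret without fees or resources is $\Omega(\sqrt{\kappa T\ln N/\ln(2k)})$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} The marginals $x$ of $A$ form a unit flow. Let $x_v$ be the flow through vertex $v$, and omit edges and vertices with zero flow from all sums. Let $S$ be the random walk that leaves $v$ along edge $e$ with probability $x_e/x_v$. It is a rounding of $x$. The left side of \eqref{eq:coll} is at most $2\sum_{i\le j}\Sigma_{ij}$, where
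\[ \Sigma_{ij}=\sum_{e\in E_i}\sum_{e'\in E_j}\frac{\Pr[e,e'\in A]\,\Pr[e,e'\in S]}{x_ex_{e'}}. \]
A path has one edge in each layer, so $\Sigma_{ii}\le|E_i|$. Let $i<j$. By Menger's theorem, there is a set $Y$ of $\kappa(i,j)$ vertices, lying after $E_i$ and before $E_j$, that meets every source-sink path. The Markov property gives
\[ \Pr[e,e'\in S]\le\sum_{v\in Y}\Pr[e,v\in S]\,\Pr[e'\in S\mid v\in S]\le\sum_{v\in Y}\Pr[e,v\in S]\,\frac{x_{e'}}{x_v}. \]
Since $\sum_{e'\in E_j}\Pr[e,e'\in A]=x_e$, we obtain $\Sigma_{ij}\le\sum_{v\in Y}\sum_{e\in E_i}\Pr[e,v\in S]/x_v\le\kappa(i,j)$.

\emph{Lower bound.} There are two edge-disjoint source-sink paths, so $\F$ is nondegenerate. Choose a power of two $L$ such that the intervals $[i,j]$ with $L\le j-i+1<2L$ contribute at least $\kappa'=\kappa/(1+\log_2k)$ to $\kappa$. Shrinking an interval does not decrease $\kappa(i,j)$. If $L\le8$, it follows that $\kappa'\le8n$, and Lemma~\ref{lem:nofees}(a) suffices.

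Suppose $L\ge16$. Divide the layers into consecutive windows of $L/2$ layers, discarding any remainder. Take a largest family of disjoint paths through each window, and let $M$ be the total number of these paths. Each of the chosen intervals contains a window, and each window lies in at most $2L^2$ of the intervals. So $M\ge\kappa'/(2L^2)$.

Let $X$ be the union of these paths, extended as follows. From the first vertex of each path, walk backwards and add edges to $X$ until reaching the source or a vertex that already has an incoming edge in $X$. Then do the same forwards from the last vertex of each path. Now every edge of $X$ lies on a source-sink path within $X$.

Each of the $2M$ walks touches at most one interior vertex of the original paths, namely the vertex where it stops. Cut the original paths at these vertices. This leaves at most $3M$ pieces, of total length $ML/2$, whose interior vertices have one incoming and one outgoing edge in $X$. Divide the pieces into blocks of $b=L/16$ edges, discarding fewer than $b$ edges from each piece. We get $m\ge5M$ blocks that satisfy the assumptions of Lemma~\ref{lem:nofees}(b), and $b^2m=\Omega(\kappa')$.
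\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AD} S.~Agrawal and N.~Devanur. Linear contextual bandits with knapsacks. \emph{NIPS}, 2016.
\bibitem{ABL} J.-Y.~Audibert, S.~Bubeck and G.~Lugosi. Regret in online combinatorial optimization. \emph{Math.\ Oper.\ Res.}, 2014.
\bibitem{ACFS} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J.\ Comput.}, 2002.
\bibitem{BKS} A.~Badanidiyuru, R.~Kleinberg and A.~Slivkins. Bandits with knapsacks. \emph{J.\ ACM}, 2018.
\bibitem{BLS} A.~Badanidiyuru, J.~Langford and A.~Slivkins. Resourceful contextual bandits. \emph{COLT}, 2014.
\bibitem{Bansal} N.~Bansal. On a generalization of iterated and randomized rounding. \emph{STOC}, 2019.
\bibitem{BG} N.~Bansal and S.~Garg. Algorithmic discrepancy beyond partial coloring. \emph{STOC}, 2017.
\bibitem{CIM} Z.~Chase, S.~Ito and I.~Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
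\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010.
\bibitem{EK} L.~Erez and T.~Koren. From contextual combinatorial semi-bandits to bandit list classification: improved sample complexity with sparse rewards. arXiv:2502.09257, 2025.
\bibitem{FRSS} D.~Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{FS} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J.\ Comput.\ Syst.\ Sci.}, 1997.
\bibitem{GLLO} A.~Gy\"orgy, T.~Linder, G.~Lugosi and G.~Ottucs\'ak. The on-line shortest path problem under partial monitoring. \emph{JMLR}, 2007.
\bibitem{HLL} D.~Helmbold, N.~Littlestone and P.~Long. Apple tasting. \emph{Inform.\ and Comput.}, 2000.
\bibitem{ISSS} N.~Immorlica, K.~Sankararaman, R.~Schapire and A.~Slivkins. Adversarial bandits with knapsacks. \emph{J.\ ACM}, 2022.
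\bibitem{Ito} S.~Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. \emph{NeurIPS}, 2024.
\bibitem{KRS} S.~Kale, L.~Reyzin and R.~Schapire. Non-stochastic bandit slate problems. \emph{NIPS}, 2010.
\bibitem{KAD} A.~Krishnamurthy, A.~Agarwal and M.~Dud\'ik. Contextual semibandits via supervised learning oracles. \emph{NIPS}, 2016.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\bibitem{QZ} H.~Qin and C.~Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.
\bibitem{RS} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem{SS18} K.~Sankararaman and A.~Slivkins. Combinatorial semi-bandits with knapsacks. \emph{AISTATS}, 2018. arXiv:1705.08110.
\bibitem{SS21} K.~Sankararaman and A.~Slivkins. Bandits with knapsacks beyond the worst case. \emph{NeurIPS}, 2021.
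\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{Wen} Y.~Wen. Adversarial combinatorial semi-bandits with graph feedback. arXiv:2502.18826, 2025.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:codim}}\label{app:rrs}

Fix $x\in P$, ignore the atoms with $x_a=0$, and put $W=n/r\ge1$. Write $x\circ w$ for the coordinatewise product. We construct random multipliers $w_a\in[0,W]$ of mean $1$, most of them zero, such that $x\circ w\in P$. The RRS then applies an arbitrary rounding to $x\circ w$.

\subsection{Thinning the support}

The first lemma is a version of the sub-isotropy theorem of \cite{BG,Bansal}. We include a proof.

\begin{lemma}\label{lem:dir}
Let $L\subseteq\R^m$ be a subspace of dimension at least $m/2>0$. There are $v_1,\dots,v_m\in L$ with $\sum_i\|v_i\|_2^2=1$ such that, for all $b\in\R^m$,
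\[ \sum_i(b\cdot v_i)^2\le2\sum_i\sum_ab_a^2v_{i,a}^2. \]
\end{lemma}
\begin{proof}
Let $M\succeq0$ have positive diagonal $D=\diag M$. The matrix $D^{-1/2}MD^{-1/2}$ is positive semidefinite with trace $m$. Averaging over an orthonormal basis of $D^{1/2}L$, we find a unit vector in that subspace on which its quadratic form is at most $2$. So some nonzero $v\in L$ has $v^\top(M-2D)v\le0$. By continuity, this holds for every $M\succeq0$.

Apply the minimax theorem to $\langle M-2\diag M,X\rangle=\langle M,X-2\diag X\rangle$, where $M$ and $X$ range over positive semidefinite matrices of trace $1$ and the range of $X$ lies in $L$. We obtain such an $X$ with $X\preceq2\diag X$. Write $X=\sum_iv_iv_i^\top$.
\end{proof}

\begin{lemma}\label{lem:thin}
There is a random vector $w$ with $w_a\in[0,W]$, $\;x\circ w\in P$, $\;\E[w_a]=1$ and $\E|\supp w|\le3r$, such that for all $b_a\in[0,5]$,
\begin{equation}\label{eq:mgf}
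\E\prod_a(1+b_aw_a)^{1/8}\le\exp\Big(\frac18\sum_ab_a\Big).
\end{equation}
\end{lemma}
\begin{proof}
We run a random walk in the polytope $P'=\{w:0\le w_a\le W,\ x\circ w\in P\}$, starting from the all-ones vector. Call atom $a$ \emph{alive} if $0<w_a<W$, and stop when at most $2r$ atoms are alive.

Suppose $m>2r$ atoms are alive. Let $L$ be the space of directions within the smallest face of $P'$ that contains $w$. These are the vectors $v$, supported on alive atoms, for which $x\circ v$ is parallel to the smallest face of $P$ that contains $x\circ w$. By the definition of $r$, we have $\dim L\ge m-r\ge m/2$. Take $v_1,\dots,v_m$ from Lemma~\ref{lem:dir}. Let $\alpha>0$ be the largest number not exceeding $\alpha_0=1/(10\sqrt n)$ such that all the points $w\pm\alpha v_i$ lie in $P'$. Move to one of these $2m$ points uniformly at random.

The walk never leaves its current face. If $\alpha<\alpha_0$, it reaches a smaller face with probability at least $1/(2n)$, and this can happen at most $n$ times. If $\alpha=\alpha_0$, the submartingale $\|w\|_2^2\le nW^2$ increases by at least $\alpha_0^2/n$ in expectation. So the expected number of steps is polynomial in $n$. The walk is a bounded martingale, and hence $\E[w_a]=1$ at the end. It follows that $\Pr[w_a=W]\le1/W$ and $\E|\supp w|\le2r+n/W=3r$.

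For \eqref{eq:mgf}, we show that the product is a supermartingale. For a step along $\pm v_i$, put
\[ y_a=\frac{\alpha b_av_{i,a}}{1+b_aw_a},\qquad \sigma_i=\sum_ay_a,\qquad \rho_i=\sum_ay_a^2. \]
Since $\|y\|_2\le1/(2\sqrt n)$, we have $|y_a|\le\frac12$, $|\sigma_i|\le\frac12$ and $\rho_i\le\frac14$. The step multiplies the product by $\prod_a(1\pm y_a)^{1/8}$. Using $\ln(1+y)\le y-y^2/3$ for $|y|\le\frac12$, the average of this factor over the two signs is at most
\[ \cosh(\sigma_i/8)\,e^{-\rho_i/24}\le(1+\sigma_i^2/64)(1-\rho_i/32)\le1+(\sigma_i^2-2\rho_i)/64. \]
Lemma~\ref{lem:dir} gives $\sum_i\sigma_i^2\le2\sum_i\rho_i$, so the expected factor is at most $1$. The initial value of the product is at most the right side of \eqref{eq:mgf}.
\end{proof}

\subsection{A tail bound}

The next bound becomes small when the thresholds $\theta_a$ are small. This lets us sum it over all scales without a logarithmic loss. Put $K=2k+8W$.

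\begin{lemma}\label{lem:tail}
Let $A'$ be a set of at most $k$ atoms, with thresholds $\theta_a\in(0,W]$. Then $X=\sum_{a\in A'}\theta_a\one[w_a>\theta_a]$ satisfies
\[ \E\big[(X-K)_+^2\big]\le\frac{256}{W}\sum_{a\in A'}\theta_a^2. \]
\end{lemma}
\begin{proof}
If all $\theta_a\le1$, then $X\le k$ and there is nothing to prove. Otherwise $\delta:=\sum_a\theta_a^2/W^3\ge W^{-3}$. Let $s=\max(1,\ln(1/\delta))$. Then $2s/W\le\max(2,6\ln W)/W\le3$. Set $b_a=(e^{s\theta_a/W}-1)/\theta_a$ for $a\in A'$, and $b_a=0$ otherwise.

If $s=1$, then $b_a\le2s/W$, because $e^u-1\le2u$ on $[0,1]$. If $s>1$, we use $e^u-1\le2u+2\sum_{i\ge3}u^i/i!$, which follows from $u^2/2\le u+u^3/6$. As $\theta_a\le W$, it gives
\[ b_a\le2s/W+2e^s\theta_a^2/W^3, \]
and the last terms sum to $2e^s\delta=2$. In both cases, $b_a\le5$ and $\sum_ab_a\le2sk/W+2$.

If $w_a>\theta_a$, then $1+b_aw_a\ge e^{s\theta_a/W}$. So \eqref{eq:mgf} gives $\E\,e^{sX/(8W)}\le e^{2sk/(8W)+1/4}$. By Markov's inequality, for all $y\ge0$,
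\[ \Pr[X\ge K+y]\le e^{1/4}e^{-s}e^{-sy/(8W)}\le2\delta\,e^{-y/(8W)}. \]
Integrating against $2y\,dy$ gives $256\,\delta W^2$, as claimed.
\end{proof}

\subsection{Counting collisions}

Let $z=x\circ w$. Given $w$, let $S$ be any rounding of $z$. Since $\E[w_a]=1$, this is a rounding of $x$.

Fix an action $A\subseteq\supp x$. For $l\ge1$, put $t_l=2^{-l}$ and
\[ X_l=\sum_{a\in A:\ t_l<z_a\le2t_l}t_l/x_a. \]
Given $w$, two atoms $a,a'$ both lie in $S$ with probability at most $\min(z_a,z_{a'})$. Therefore
\begin{equation}\label{eq:scales}
\E\Big[\Big(\sum_{a\in A\cap S}\frac1{x_a}\Big)^2\,\Big|\,w\Big]
\le2\sum_{l,l'}2^{-|l-l'|/2}\,\frac{X_l}{\sqrt{t_l}}\,\frac{X_{l'}}{\sqrt{t_{l'}}}
\le12\sum_l\frac{X_l^2}{t_l},
\end{equation}
where the last step uses $2uv\le u^2+v^2$ and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$.

We have $X_l^2\le2KX_l+4(X_l-K)_+^2$, as one sees by considering whether $X_l\le2K$. For the first term,
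\[ \sum_lX_l/t_l=\sum_{a\in A}\one[w_a>0]/x_a. \]
For the second, each atom counted in $X_l$ has $t_l/x_a<w_a\le W$. Apply Lemma~\ref{lem:tail}, with $\theta_a=t_l/x_a$, to the atoms of $A$ that have $t_l\le Wx_a$. This gives
\[ \sum_l\frac{\E[(X_l-K)_+^2]}{t_l}\le\frac{256}{W}\sum_{a\in A}\frac1{x_a^2}\sum_{l:\ t_l\le Wx_a}t_l\le512\sum_{a\in A}\frac1{x_a}. \]
Substituting into \eqref{eq:scales},
\[ \E\Big[\Big(\sum_{a\in A\cap S}\frac1{x_a}\Big)^2\Big]\le\sum_{a\in A}\frac{24K\Pr[w_a>0]+48\cdot512}{x_a}. \]
Finally, average over a random action $A$ with marginals $x$. The right side becomes at most $24K\cdot3r+O(n)$, which is $O(n+kr)$ because $Kr=2kr+8n$. \qed

\section{Proof of Lemma~\ref{lem:nofees}}\label{app:nofees}

We apply Lemma~\ref{lem:plant} to two templates with $f=0$. In both, $R\ge1$ and $D_\theta(S)\le n\le T$ follow from \eqref{eq:range}. We use the fact that a coin of mean $\frac12+\delta$ has divergence at most $4\delta^2$ from a fair coin.

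\xhdr{Two distant actions.}
Let $A,A'$ be actions of size $k$ with $b=|A\setminus A'|\ge k/2$, and let $\epsilon=\sqrt{\ln N/(8T)}$. The type is $A$ or $A'$ with equal probability, and $A_\theta=\theta$. Under $\nu_\theta$, the reward vector is the indicator of $\theta$ with probability $\frac12+\epsilon$, and the indicator of the other action otherwise. Under $\nu_*$, the two are equally likely.

Then $u_\theta(A_\theta)=k-b/2+\epsilon b$. Every $S$ has $\E_\theta[u_\theta(S)]\le(|S|+|A\cap A'|)/2\le k-b/2$ and $D_\theta(S)\le4\epsilon^2$. So \eqref{eq:template} holds with $R=\epsilon bT/2$, and the regret is $\Omega(k\sqrt{T\ln N})$.

\xhdr{Part (b).}
If some member of $\mathcal G$ contains more than $m/2$ blocks, then $b\sqrt m\le2k$, and the preceding bound suffices. So assume that none does.

The type is a random $A\in\mathcal G$, and $A_\theta=A$. Choose its distribution to maximize $\sum_i\ln x_i$, where $x_i=\Pr[J_i\subseteq A]$. First-order optimality gives
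\[ \sum_{i:\ J_i\subseteq S}1/x_i\le m\qquad\text{for all }S\in\mathcal G. \]
In particular, $x_i\ge1/m$. Our assumption gives $\sum_ix_i\le m/2$.

Let $\epsilon=\sqrt{\ln N/(8mT)}$. By \eqref{eq:range}, $\epsilon\le1/(2n^2)$. Atoms outside $X$ have reward $0$, and atoms of $X$ outside the blocks have reward $\frac12$. All atoms of block $J_i$ share one Bernoulli reward, independently across blocks. Its mean is $\frac12$ under $\nu_*$, and
\[ \tfrac12+\epsilon\big(\one[J_i\subseteq A]/x_i-1\big) \]
under type $A$. Then $\E_\theta[u_\theta(A_\theta)]=k/2+\epsilon b\sum_i(1-x_i)\ge k/2+\epsilon bm/2$.

Put $R=\epsilon bmT/4$. For $S\in\mathcal G$, we have $\E_\theta[u_\theta(S)]=k/2$ and $\E_\theta[D_\theta(S)]\le4\epsilon^2\sum_{J_i\subseteq S}1/x_i\le4\epsilon^2m$. The right side of \eqref{eq:template} is then at most $\epsilon bm/2$, as required.

Any other $S\in\Fb$ has $\E_\theta[u_\theta(S)]\le k/2-\frac12$ and $\E_\theta[D_\theta(S)]\le4\epsilon^2m^2$. The divergence term of \eqref{eq:template} is then at most $\epsilon bm^2/4\le\frac12$, so the condition holds again. The regret is at least $R/2=\Omega(b\sqrt{mT\ln N})$.

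\xhdr{Part (a).}
Apply part (b) with $X$ the set of all atoms and with the $n$ singletons as blocks. Combine this with the bound for two distant actions. \qed

\section{Codimension of the standard constraints}\label{app:constraints}

We use Edmonds' descriptions of the polytopes below \cite[Chapters 25, 40 and 41]{Sch}. Fix $z\in P$ and delete the atoms outside $\supp z$. Note that $\sum_az_a\le k$. The largest members of a family form a face of its polytope, and passing to a face does not increase $r$.

\xhdr{Matroids.}
The polytope is given by $z\ge0$ and $z(X)\le\mathrm{rank}(X)$ for all sets $X$. By submodularity, the tight sets are closed under union and intersection. Take a maximal chain $\emptyset=X_0\subsetneq\dots\subsetneq X_m$ of tight sets. Every tight $X$ is contained in $X_m$, and $(X\cup X_{i-1})\cap X_i$ equals $X_{i-1}$ or $X_i$. So $X$ is a union of differences $X_i\setminus X_{i-1}$, and the tight constraints have rank at most $m$. The numbers $z(X_i)$ are strictly increasing integers between $0$ and $k$. Hence $r\le k$.

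\xhdr{Matroid intersections.}
The polytope is the intersection of the two matroid polytopes. The argument above applies to each matroid, so $r\le2k$.

\xhdr{Matchings.}
The polytope is given by $z\ge0$, a degree constraint for each vertex, and $z(E[X])\le(|X|-1)/2$ for each odd vertex set $X$ with $|X|\ge3$. Here $E[X]$ is the set of edges inside $X$. The Cunningham--Marsh theorem \cite[Chapter 25]{Sch} states that every nonnegative integer objective has an optimal dual solution whose odd sets form a laminar family.

The number $r(z)$ is the dimension of the cone generated by the constraints that are tight at $z$. Every objective in this cone is maximized at $z$. By complementary slackness, each integer vector in the cone is therefore a combination of tight degree constraints and a laminar family of tight odd sets.

At most $2k$ degree constraints are tight. By induction on $|X|$, a member $X$ of the laminar family contains at most $(|X|-1)/2=z(E[X])$ members, counting itself. Summing over the maximal members shows that the family has at most $k$ sets. So the rational points of the cone, and hence the whole cone, lie in finitely many subspaces of dimension at most $3k$. It follows that $r\le3k$.

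\end{document}
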